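# Strong convergence theorems with optimal cost and error tolerance for split feasibility and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a zero of the sum of two monotone operators which is fixed by one nonexpansive mapping and whose image under a linear operator is fixed by another. We propose a viscosity algorithm that converges strongly for every consistent problem in which the single-valued operator is monotone and Lipschitz continuous, and we estimate its error in norm when all operators are evaluated inexactly. For normalized problems in $\ell^2$ satisfying an error bound with a given concave modulus (at least a fixed multiple of the identity), the algorithm with a stopping rule is optimal among deterministic methods, up to absolute constants. For a Hölder error bound with exponent $\theta\in(0,1]$, the optimal error has order
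$$n^{-\theta/(2-\theta)}+N^{-\theta/(4-2\theta)}+\delta^{\theta/2}+\eta^{\theta/(4-\theta)},$$
where the linear operator and its adjoint are evaluated $n$ times with relative error $\delta\le1$, and the operators of the nonlinear constraints $N$ times with absolute error $\eta\le1$. Two applications are given.

**MSC:** 47H05; 47H09; 47J25; 65J20; 90C60

**Keywords:** Split feasibility; Maximal monotone operators; Viscosity method; Inexact evaluations; Optimal rate of convergence

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear operator lies in a second closed convex set. It is a standard model in image reconstruction [2], where the linear operator is expensive to apply and the data are not exact.

Suwannaprapa, Petrot and Suantai [3] replaced the two sets by the zeros of a sum of monotone operators and the fixed points of a nonexpansive mapping. Zhu, Tang and Chang [4] added a further constraint, obtaining the problem
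$$\text{find } x^*\in H_1 \text{ such that}\quad 0\in Ax^*+Bx^*,\qquad Lx^*\in F(T),\qquad x^*\in F(S). \tag{1.1}$$
Here $B$ is maximal monotone, $L:H_1\to H_2$ is bounded and linear, and $S,T$ are nonexpansive. Let $\Gamma\neq\emptyset$ be the solution set and $f$ a contraction. Their main result [4, Theorem 3.2] concerns the viscosity [5] iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SJ^B_{\lambda_n}\bigl(I-\lambda_nA-\gamma_nL^*(I-T)L\bigr)x_n. \tag{1.2}$$
It states that $x_n$ converges strongly to $z=P_\Gamma f(z)$ if $A$ is inverse strongly monotone and the parameters satisfy certain size and bounded variation conditions. The evaluations are exact, and no rate is given.

For related problems, inverse strong monotonicity has been removed by means of Tseng's method [6]; see, for example, [7, 8]. Estimates of $\|x_n-z\|$ are less common. The closest one known to us is due to Barros, Guigues, Behling and Santos [9]. For Halpern iterations that project onto an intersection of convex sets in $\mathbb R^d$, they obtain $O(n^{-\theta/(4-2\theta)})$ under a Hölder error bound with exponent $\theta$. Rates for a Dykstra-type method under cone reducibility assumptions are given in [10].

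The purpose of this paper is to determine how many evaluations, and of what precision, are needed to approximate $z$ in norm. We prove the following.

1. Algorithm (3.1) below converges strongly to $z$ when $A$ is only monotone and Lipschitz continuous. Every consistent problem has a rate function $\varphi$, with $\varphi(t)\to0$ as $t\to0$, and the error after $n$ iterations is
$$O\bigl(\varphi(1/n)+1/n+n\delta+n^2\eta\bigr)$$
as long as $n\delta$ is small (Theorem 3.3). Here $\delta$ is the relative error in $L,L^*$ and $\eta$ is the absolute error in the other operators. These iterations use $2n$ evaluations of $L$ and of $L^*$, and $O(n^2)$ of $A,S,T$ and the resolvent.
2. For fixed error levels, a stopping rule attains the best of these estimates without knowledge of $\varphi$ (Theorem 3.4).
3. On normalized classes in $\ell^2$ defined by an error bound, none of the four requirements can be relaxed for deterministic methods. Accuracy of order $\varphi(t)<1$ requires order $t^{-1}$ evaluations of $L,L^*$ with $\delta=O(t\varphi(t))$, and order $t^{-2}$ evaluations of each of $A,S,T$ with $\eta=O(t^2\varphi(t))$ (Theorem 3.5 and Corollary 3.6).

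Under a Hölder error bound and with exact evaluations, $n$ applications of $L$ therefore give the error $O(n^{-\theta/(2-\theta)})$. For (1.2) the worst-case error is at least of order $n^{-\theta/(4-2\theta)}$, whatever its parameters. Persistent errors in the nonlinear mappings turn out to be more harmful than errors in $L$: under a linear error bound the attainable accuracies are $\eta^{1/3}$ and $\delta^{1/2}$.

Several of our tools are borrowed. We combine iterative regularization [11] with the monotone-plus-skew formulation of [12]. Skipping an expensive operator during an inner loop is the sliding idea of Lan [13] and Lan and Ouyang [14], who bound objective values and gap functions. Error accumulation in accelerated methods was studied in [15]. Condition (2.2) is a variational source condition [16, 17], and the stopping rule is Lepskii's principle [18]. The lower bounds use the resisting oracles of Nemirovski and Yudin [19], and one of them uses a difference operator as in [20]. What we add is the norm estimate for (1.1) with separate costs and errors, and the problems which show that each of its terms is necessary.

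## 2 Preliminaries

All Hilbert spaces are real. We write $F(S)$ for the fixed point set of $S$, $P_C$ for the metric projection onto $C$, $N_C$ for the normal cone, and $J^B_\lambda=(I+\lambda B)^{-1}$. An operator $A$ is $\beta$-inverse strongly monotone ($\beta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$. Firmly nonexpansive means $1$-ism.

**Lemma 2.1** ([21]) *The following hold.*

(i) *If $S$ is nonexpansive, then $I-S$ is $\frac12$-ism. If $W$ is firmly nonexpansive, so is $I-W$. Resolvents of maximal monotone operators are firmly nonexpansive.*

(ii) *Maximal monotonicity is preserved by inverses, Cartesian products, and addition of an everywhere defined monotone Lipschitz operator.*

(iii) *A maximal monotone operator has a closed convex zero set and a sequentially weak-strong closed graph. If it is strongly monotone, it has exactly one zero.*

We make the following standing assumption.

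**(H)** $A:H_1\to H_1$ is monotone and $1$-Lipschitz, $B:H_1\to2^{H_1}$ is maximal monotone, $S:H_1\to H_1$ and $T:H_2\to H_2$ are nonexpansive, $\|L\|\le\frac14$, $f:H_1\to H_1$ is a contraction with constant $\alpha\in(0,1)$, and $\Gamma\ne\emptyset$.

The numbers $1$ and $\frac14$ are normalizations. For $c,c'>0$, replacing $(A,B)$ by $(cA,cB)$ and $(L,T)$ by $(c'L,c'T(\cdot/c'))$ does not change $\Gamma$. A $\beta$-ism operator is monotone and $\beta^{-1}$-Lipschitz, so every problem covered by [4, Theorem 3.2] can be put in this form.

The set $\Gamma$ is closed and convex, so there is a unique $z=P_\Gamma f(z)$. Given a starting point $x_0$, fix $R>0$ with
$$R\ge\max\Bigl\{\|x_0\|,\ \|z\|,\ \frac{\|f(z)-z\|}{1-\alpha}\Bigr\},$$
and define the residual
$$\rho(x)=\|x-J_1^B(x-Ax)\|+\|x-Sx\|+\|Lx-TLx\|. \tag{2.1}$$
A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It is *admissible* for the problem if
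$$\langle f(z)-z,x-z\rangle\le\omega(\rho(x))\qquad\text{whenever }\|x-z\|\le R. \tag{2.2}$$

**Lemma 2.2** *Every problem satisfying* (H) *has an admissible modulus. If $\omega$ is a modulus and $\operatorname{dist}(x,\Gamma)\le\omega(\rho(x))$ for $\|x-z\|\le R$, then $R\omega$ is admissible.*

*Proof* Let $\omega_0(r)$ be the supremum of the left side of (2.2) over $\|x-z\|\le R$, $\rho(x)\le r$. Then $\omega_0$ is nondecreasing and $0\le\omega_0\le R^2$.

Suppose that $\rho(x_j)\to0$ and $x_j\rightharpoonup x$. The points $y_j=J_1^B(x_j-Ax_j)$ converge weakly to $x$, and $x_j-y_j+Ay_j-Ax_j\in(A+B)y_j$ tends to zero in norm. Lemma 2.1(iii), applied to $A+B$, $I-S$ and $I-T$, gives $x\in\Gamma$. Hence $\langle f(z)-z,x-z\rangle\le0$. By weak compactness, $\omega_0(r)\to0$ as $r\to0$. It follows that
$$\omega(r)=r+\inf_{s>0}\bigl(\omega_0(s)+R^2r/s\bigr)$$
is a modulus with $\omega\ge\omega_0$.

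The second assertion follows from $\langle f(z)-z,x-z\rangle\le\langle f(z)-z,x-P_\Gamma x\rangle$. □

**Lemma 2.3** *For a modulus $\omega$ and $t>0$, the equation $s^2=\omega(ts)$ has a unique positive root $\varphi(t)=\varphi_\omega(t)$, and $s^2\le\omega(ts)$ implies $s\le\varphi(t)$ for $s\ge0$. The function $\varphi$ is continuous and nondecreasing, and $\varphi(t)\to0$ as $t\to0$. For $c\ge1$,*
$$\varphi(ct)\le c\varphi(t),\qquad\varphi_{c\omega}(t)\le c\varphi_\omega(t).$$

*Proof* By concavity, $\omega(ts)/s^2$ decreases strictly from $\infty$ to $0$ as $s$ increases. This gives the first assertion and the monotonicity of $\varphi$. With $s=\varphi(t)$, both $\omega(c^2ts)$ and $c\,\omega(cts)$ are at most $(cs)^2$. This proves the two inequalities, and continuity follows. Finally, $\varphi(t)^2\le\omega(t\varphi(1))$ for $t\le1$. □

For $\omega(r)=\kappa(r+r^\theta)$ with $0<\theta\le1$, the function $\varphi(t)$ is of order $t^{\theta/(2-\theta)}$ on $(0,1]$.

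The next inequality underlies Tseng's method.

**Lemma 2.4** *If $\|v^+-u\|\le\frac12\|v-u\|$, then for every $q$,*
$$\|v^+-q\|^2\le\|v-q\|^2-2\langle v-v^+,u-q\rangle-\tfrac34\|v-u\|^2.$$

*Proof* Use $\|v^+-q\|^2-\|v-q\|^2=\|v^+-u\|^2-\|v-u\|^2-2\langle v-v^+,u-q\rangle$. □

We also need a discrete form of the familiar monotonicity of the Skorokhod reflection map. For $\xi\in\mathbb R^m$, put
$$\sigma_0=0,\qquad\sigma_i=\max\{0,\xi_1,\dots,\xi_i\},\qquad\pi_i=\sigma_i-\sigma_{i-1}.$$

**Lemma 2.5** *If $(\sigma,\pi)$ and $(\bar\sigma,\bar\pi)$ correspond to $\xi$ and $\bar\xi$, then*
$$\langle\pi-\bar\pi,\xi-\bar\xi\rangle\ge\tfrac12\|\pi-\bar\pi\|^2+\tfrac12(\sigma_m-\bar\sigma_m)^2.$$

*Proof* We have $\pi_i\ge0$, $\sigma_i\ge\xi_i$ and $\pi_i(\sigma_i-\xi_i)=0$, and likewise for $\bar\xi$. With $d_i=\sigma_i-\bar\sigma_i$, this gives
$$(\pi_i-\bar\pi_i)(\xi_i-\bar\xi_i)\ge(d_i-d_{i-1})d_i=\tfrac12(d_i-d_{i-1})^2+\tfrac12(d_i^2-d_{i-1}^2).$$
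Sum over $i$. □

## 3 Main results

We work in $\mathcal H=H_1\times H_2$ and denote the components of $w\in\mathcal H$ by $w'$ and $w''$. For an integer $m\ge8$ and $b\in\mathcal H$, define
$$G(x,y)=(Ax+x-Sx,\ y-Ty),\qquad G_bv=Gv+\tfrac1m(v-b),$$
$$\Phi_m(x,y)=\bigl(L^*y+\tfrac1m(x-f(x)),\ -Lx+\tfrac1my\bigr).$$
Let $\mathcal B(x,y)=Bx\times\{0\}$ and $J=J^{\mathcal B}_{1/8}$, so that $J(x,y)=(J^B_{1/8}x,y)$. The operator $G$ is monotone and $G_b$ is $4$-Lipschitz. The operator $\Phi_m$ is $\frac12$-Lipschitz and strongly monotone with constant $\mu=(1-\alpha)/m$.

One iteration with parameter $m$ maps $(w,v)$ to $(w^+,v^+)$ as follows:
$$\begin{cases}
b=w-\Phi_mw,\qquad v^0=v,\\[2pt]
u^j=J\bigl(v^j-\frac18G_bv^j\bigr),\quad v^{j+1}=u^j-\frac18\bigl(G_bu^j-G_bv^j\bigr),\quad 0\le j<8m,\\[2pt]
u=\frac1{8m}\sum_ju^j,\qquad\tilde w=(u',\,b''-u''),\\[2pt]
w^+=\tilde w-\Phi_m\tilde w+\Phi_mw,\qquad v^+=v^{8m}.
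\end{cases}\tag{3.1}$$
The second line involves neither $L$ nor $L^*$.

Let $K=\lceil128/(1-\alpha)\rceil$ and start from $w_0=v_0=(x_0,0)$. Stage $k=0,1,\dots$ consists of $Km_k$ iterations with $m=m_k=2^{k+3}$. Let $(w_n,v_n)$ be the state after $n$ iterations, and put $x_n=w_n'$.

We say that an iteration has *error levels* $(\delta,\eta)$ if

- each evaluation of $L$ or $L^*$ at a point $y$ has error at most $\delta\|y\|$;
- each evaluation of $A$, $S$, $T$, $f$ or the resolvent has error at most $\eta$.

The errors are otherwise arbitrary. In particular, the approximations of $L$ and $L^*$ need not be adjoint to each other, and the perturbed problem need not be consistent.

We first identify the point that the iteration approaches when $m$ is fixed.

**Lemma 3.1** *Assume* (H), *let $\omega$ be admissible, and let $m\ge8$. There is $p\in\mathcal H$ such that the points*
$$q=\bigl(p',-(\Phi_mp)''\bigr),\qquad\zeta=\bigl(-(\Phi_mp)',p''\bigr) \tag{3.2}$$
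*satisfy $\zeta\in m(G+\mathcal B)q$. Moreover, $\|p\|\le3R$ and*
$$\|p-(z,0)\|+\|q-(z,Lz)\|\le M\bigl(\varphi(1/m)+R/m\bigr),$$
*where $M$ depends only on $\alpha$.*

*Proof* By Lemma 2.1, the operator
$$\Phi_m+\bigl[m(A+B+I-S)\bigr]\times\bigl[m(I-T)\bigr]^{-1}$$
has a zero $p=(x,\nu)$. Put $y=Lx-\nu/m$, so that $q=(x,y)$. Then, for some $\xi\in(A+B)x$,
$$\nu=m(y-Ty),\qquad f(x)-x=m^2(\xi+x-Sx)+mL^*\nu. \tag{3.3}$$
This says that $\zeta\in m(G+\mathcal B)q$.

Take the inner product of the second equation with $x-z$. We have $\langle\xi,x-z\rangle\ge0$ and $\langle x-Sx,x-z\rangle\ge\frac12\|x-Sx\|^2$. Also,
$$m\langle\nu,Lx-Lz\rangle=\|\nu\|^2+m\langle\nu,y-Lz\rangle\ge\|\nu\|^2.$$
Therefore
$$(1-\alpha)\|x-z\|^2+\|\nu\|^2+\tfrac{m^2}2\|x-Sx\|^2\le\langle f(z)-z,x-z\rangle=:s^2, \tag{3.4}$$
with $s\ge0$. It follows that $\|x-z\|\le R$, $\|\nu\|\le s\le R$, $\|p\|\le3R$ and $\|f(x)-x\|\le2R$.

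From (3.3) and (3.4) we obtain
$$\|x-Sx\|\le\frac{\sqrt2s}m,\qquad\|\xi\|\le\frac{(\sqrt2+\frac14)s}m+\frac{2R}{m^2},$$
$$\|Lx-TLx\|\le\|y-Ty\|+2\|Lx-y\|\le\frac{3s}m.$$
Since $x=J_1^B(x-Ax+\xi)$, the first term of $\rho(x)$ is at most $\|\xi\|$. Thus $\rho(x)\le7s/m+2R/m^2$.

If $s>2R/m$, then (2.2) gives $s^2\le\omega(8s/m)$, so $s\le8\varphi(1/m)$ by Lemma 2.3. In all cases $s\le8\varphi(1/m)+2R/m$. The estimate now follows from (3.4) and $y-Lz=L(x-z)-\nu/m$. □

The inner loop of (3.1) solves no subproblem to high accuracy. The next lemma shows that its defect is compensated by the change in $\|v-q\|^2$.

**Lemma 3.2** *There are absolute constants $c_0\in(0,1]$ and $M_0$ with the following property. Let $p,q$ be as in Lemma 3.1, and perform* (3.1) *with error levels $(\delta,\eta)$, where $\delta\le c_0\mu$. Put*
$$E^2=\|w-p\|^2+\|v-q\|^2,\qquad E_+^2=\|w^+-p\|^2+\|v^+-q\|^2.$$
*Then*
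$$E_+^2\le\Bigl(1-\frac\mu{32}\Bigr)E^2+\frac{M_0}\mu\bigl(\delta\|p\|+m\eta\bigr)^2.$$

*Proof* In this proof $M$ denotes absolute constants, and $\Delta=\delta(\|p\|+E)+m\eta$. The letters in (3.1) denote the computed vectors. An evaluation of $G$ has error at most $3\eta$, and an evaluation of $\Phi_m$ at $y$ has error at most $\delta\|y\|+\eta/m$.

Let $\hat b=w-\Phi_mw$ be the exact value of $b$, and put $b^*=p-\Phi_mp=q+\zeta$. Then
$$\|b-\hat b\|\le\Delta,\qquad\|b-b^*\|\le\tfrac32E+\Delta.$$

First we treat the inner loop. Let $\hat u^j,\hat v^{j+1}$ be the results of one exact inner step from the computed $v^j$ and $b$. The Lipschitz bounds give
$$\|u^j-\hat u^j\|\le\tfrac{11}8\eta,\qquad\|v^{j+1}-\hat v^{j+1}\|\le3\eta.$$
By the definition of the resolvent,
$$8(v^j-\hat v^{j+1})-\tfrac1m(\hat u^j-b)\in(G+\mathcal B)\hat u^j.$$
Also $\zeta/m\in(G+\mathcal B)q$ and $\|\hat v^{j+1}-\hat u^j\|\le\frac12\|v^j-\hat u^j\|$. Monotonicity and Lemma 2.4 yield
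$$\|\hat v^{j+1}-q\|^2\le\|v^j-q\|^2-\tfrac34\|v^j-\hat u^j\|^2+\tfrac1{4m}\langle b-\zeta-\hat u^j,\hat u^j-q\rangle. \tag{3.5}$$
The last inner product is at most $\frac14\|b-b^*\|^2$. By induction,
$$\|v^j-q\|\le\Bigl(E^2+\frac j{16m}\|b-b^*\|^2\Bigr)^{1/2}+3j\eta\le M(E+\Delta),\qquad j\le8m.$$
Since $q=J(q-\frac18G_{b^*}q)$, we also have $\|\hat u^j-q\|\le M(E+\Delta)$.

Let $\hat u$ be the mean of the $\hat u^j$, and set
$$\Pi=\langle\hat b-\zeta-\hat u,\hat u-q\rangle.$$
We sum (3.5) over $j$, using $\|v^{j+1}-q\|^2\le\|\hat v^{j+1}-q\|^2+6\eta\|v^{j+1}-q\|$ and
$$\frac1{4m}\sum_j\langle b-\zeta-\hat u^j,\hat u^j-q\rangle=2\langle b-\zeta-\hat u,\hat u-q\rangle-\frac1{4m}\sum_j\|\hat u^j-\hat u\|^2.$$
Of the negative terms we keep those with $j=0$. They satisfy
$$\tfrac34\|v-\hat u^0\|^2+\tfrac1{4m}\|\hat u^0-\hat u\|^2\ge\tfrac1{8m}\|v-\hat u\|^2.$$
Replacing $b$ by $\hat b$ costs at most $2\Delta\|\hat u-q\|$. Hence
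$$\|v^+-q\|^2\le\|v-q\|^2+2\Pi-\tfrac1{8m}\|v-\hat u\|^2+M\Delta(E+\Delta). \tag{3.6}$$

Next we treat the outer step. Put
$$\hat w=(\hat u',\hat b''-\hat u''),\qquad\hat w^+=\hat w-\Phi_m\hat w+\Phi_mw.$$
By (3.2),
$$\hat b-\hat w+\Phi_mp=\bigl((\hat b-\zeta-\hat u)',(\hat u-q)''\bigr),\qquad\hat w-p=\bigl((\hat u-q)',(\hat b-\zeta-\hat u)''\bigr).$$
The inner product of these two vectors is $\Pi$. Since $w-\hat w^+=\hat b-\hat w+\Phi_m\hat w$, strong monotonicity gives
$$\langle w-\hat w^+,\hat w-p\rangle\ge\Pi+\mu\|\hat w-p\|^2.$$
By Lemma 2.4,
$$\|\hat w^+-p\|^2\le\|w-p\|^2-2\Pi-2\mu\|\hat w-p\|^2-\tfrac34\|w-\hat w\|^2. \tag{3.7}$$

The formula for $\hat w-p$ shows that $\|\hat w-p\|\le M(E+\Delta)$, and therefore $\|\hat w^+-p\|\le M(E+\Delta)$. Moreover, $\|\tilde w-\hat w\|\le2\Delta$. As $\delta\le1$, the evaluation of $\Phi_m\tilde w$ has error at most $M\Delta$, so $\|w^+-\hat w^+\|\le M\Delta$.

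Write $a_1=\|\hat w-p\|$, $a_2=\|w-\hat w\|$ and $a_3=\|v-\hat u\|$. When (3.6) and (3.7) are added, $\Pi$ cancels, and we get
$$E_+^2\le E^2-2\mu a_1^2-\tfrac34a_2^2-\tfrac1{8m}a_3^2+M\Delta(E+\Delta). \tag{3.8}$$

Finally, $\|w-p\|\le a_1+a_2$, and
$$\hat u-q=\bigl((\hat w-p)',\ (w-\hat w)''-(\Phi_mw-\Phi_mp)''\bigr)$$
has norm at most $\frac32(a_1+a_2)$. Thus $E^2\le11(a_1^2+a_2^2)+2a_3^2$. Since $\mu\le1/m$, inequality (3.8) gives
$$E_+^2\le(1-\mu/16)E^2+M\Delta(E+\Delta).$$
With $\Delta_0=\delta\|p\|+m\eta$, the last term is at most $M(\delta E^2+\Delta_0E+\Delta_0^2)$. Choose $c_0$ so that $Mc_0\le1/64$, and use $M\Delta_0E\le\frac\mu{64}E^2+16M^2\Delta_0^2/\mu$. □

We can now prove the main convergence theorem.

**Theorem 3.3** *Assume* (H), *and let $\{x_n\}$ be generated by* (3.1) *with the stages described above.*

(i) *If iteration $n$ has error levels $(\delta_n,\eta_n)$ with $n\delta_n\to0$ and $n^2\eta_n\to0$, then $x_n$ converges strongly to $z=P_\Gamma f(z)$.*

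(ii) *There are constants $c_1,M_1>0$, depending only on $\alpha$, with the following property. If the first $n\ge1$ iterations have error levels $(\delta,\eta)$ and $n\delta\le c_1$, then for every admissible modulus $\omega$,*
$$\|x_n-z\|\le M_1\Bigl(\varphi_\omega(1/n)+\frac Rn+Rn\delta+n^2\eta\Bigr). \tag{3.9}$$

(iii) *The first $n$ iterations use $2n$ evaluations of each of $L,L^*,f$, and at most $128n^2$ evaluations of each of $A,S,T,J^B_{1/8}$.*

*Proof* Here $M$ denotes constants depending only on $\alpha$. Stage $k$ produces the iterates with $n_k<n\le n_{k+1}$, where $n_k=K(m_k-8)$. For these $n$,
$$\frac n{2K}\le m_k\le8n. \tag{3.10}$$
An iteration evaluates $\Phi_m$ twice, $G$ exactly $16m$ times and $J$ exactly $8m$ times. This proves (iii).

Let $\omega$ be admissible; one exists by Lemma 2.2. Let $d_n$ be the distance in $\mathcal H^2$ from $(w_n,v_n)$ to $((z,0),(z,Lz))$. Then $\|x_n-z\|\le d_n$ and $d_0\le MR$.

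Suppose that the iterations of stage $k$ have error levels $(\delta^{(k)},\eta^{(k)})$ with $m_k\delta^{(k)}\le c_0(1-\alpha)$, and put
$$\psi_k=\varphi(1/m_k)+R/m_k+Rm_k\delta^{(k)}+m_k^2\eta^{(k)}.$$
By Lemma 3.2, after $l$ iterations of this stage the distance to $(p,q)$ is at most $e^{-\mu l/64}$ times its value at the start of the stage, plus $M(Rm_k\delta^{(k)}+m_k^2\eta^{(k)})$. For $l=Km_k$, the factor is at most $e^{-2}<\frac14$. Together with Lemma 3.1, this gives
$$d_n\le d_{n_k}+M\psi_k\quad(n_k<n\le n_{k+1}),\qquad d_{n_{k+1}}\le\tfrac14d_{n_k}+M\psi_k. \tag{3.11}$$
The first inequality uses only the iterations up to $n$.

Under the assumptions of (i), take for $\delta^{(k)},\eta^{(k)}$ the largest levels in stage $k$. By (3.10), the restriction on $\delta^{(k)}$ holds for all large $k$, and $\psi_k\to0$. Hence (3.11) gives $d_n\to0$.

For (ii), take $c_1=c_0(1-\alpha)/8$ and let $n$ belong to stage $k$. The restriction holds in stages $0,\dots,k$ with the constant levels $(\delta,\eta)$. By Lemma 2.3, $\psi_i\le2^{k-i}\psi_k$ for $i\le k$. Iterating (3.11), we obtain
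$$d_n\le4^{-k}d_0+M\sum_{i\le k}4^{i-k}\psi_i\le M\psi_k,$$
because $4^{-k}\le8/m_k$. Now (3.10) and Lemma 2.3 give (3.9). □

If the errors do not vanish, one has to select an iterate. This can be done without knowing $\omega$. Split the right side of (3.9) into
$$g_1(n)=M_1\bigl(\varphi_\omega(1/n)+R/n\bigr),\qquad g_2(n)=M_1(Rn\delta+n^2\eta).$$

**Theorem 3.4** *Assume* (H). *Perform $\bar n\ge1$ iterations with error levels $(\delta,\eta)$, where $\bar n\delta\le c_1$. Let $n_*$ be the smallest $n\in\{1,\dots,\bar n\}$ such that*
$$\|x_n-x_l\|\le4g_2(l)\qquad\text{for all } n\le l\le\bar n.$$
*Then, for every admissible modulus,*
$$\|x_{n_*}-z\|\le24\min_{1\le n\le\bar n}\bigl(g_1(n)+g_2(n)\bigr).$$

*Proof* The function $g_1$ is nonincreasing and $g_2$ is nondecreasing. If $g_1(\bar n)>g_2(\bar n)$, comparison with $x_{\bar n}$ gives $\|x_{n_*}-z\|\le6g_1(\bar n)$, which suffices.

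Otherwise, let $j$ be the first index with $g_1(j)\le g_2(j)$. For $l\ge j$ we have $\|x_l-z\|\le2g_2(l)$. Hence $n_*\le j$ and $\|x_{n_*}-z\|\le6g_2(j)$. If $n\ge j$, then $g_2(j)\le g_2(n)$. If $n<j$, then $g_2(j)\le4g_2(j-1)\le4g_1(n)$. □

We turn to optimality. Let $\omega$ be a modulus with $\omega(r)\ge20r$ for all $r$, so that $\varphi(t)\ge20t$. Let $\mathcal P_\omega$ be the class of problems satisfying (H) with
$$H_1=H_2=\ell^2,\qquad\alpha=\tfrac12,\qquad\|z\|\le2,\qquad\|f(z)-z\|\le2,$$
and
$$\operatorname{dist}(x,\Gamma)\le\omega(\rho(x))\qquad\text{for all }x. \tag{3.12}$$

A *method* is a deterministic procedure that makes a bounded number of evaluations of $L,L^*,A,S,T,f$ and $J^B_\lambda$, and then returns a point. The evaluation points, the parameters $\lambda$ and the output may depend arbitrarily on $\omega$ and on the earlier answers. Its *worst-case error* is the supremum of the distance from the output to $z$, taken over $\mathcal P_\omega$ and over all permitted evaluation errors.

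**Theorem 3.5** *Let $\omega$ be a modulus with $\omega(r)\ge20r$, let $0<t\le1$, and put $\varepsilon=\min\{1,\varphi_\omega(t)/20\}$. A method has worst-case error at least $\varepsilon/2$ on $\mathcal P_\omega$ in each of the following cases:*

(a) *it makes at most $1/(2t)$ evaluations of $L$ and $L^*$ together;*

(b) *it makes at most $1/(2t^2)$ evaluations of a specified one of $A,S,T$;*

(c) *relative errors up to $t\varepsilon$ are permitted in $L$ and $L^*$;*

(d) *absolute errors up to $t^2\varepsilon$ are permitted in a specified one of $A,S,T$.*

*In each case all other evaluations may be exact, with any finite bound on their number. The conclusion holds already for problems in which $f$ is constant and $A$ is $1$-ism.*

*Proof* We describe one solution set in four ways in a finite-dimensional space, and then embed the resulting problems in $\ell^2$. Note that $t\le\varepsilon\le1$.

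*The solution set.* Take $m=\lfloor1/t\rfloor$ in (a), $m=\lfloor1/t^2\rfloor$ in (b), and $m=1$ in (c) and (d). Put $h=\varepsilon/\sqrt m$ and $c=\varepsilon\sqrt m=mh$. Write the points of $X=\mathbb R^{m+2}$ as $x=(s,r,v_1,\dots,v_m)$, and define
$$C=\{s\le0,\ r=1,\ h\ge v_1\ge\dots\ge v_m\ge0\},$$
$$D(x)=\max\{0,\ s+c(h-v_m)\},\qquad\Gamma=\{x\in C:D(x)=0\}.$$
Let $f$ have the constant value $a=(1,1,0,\dots,0)$. Then $z=P_\Gamma a=(0,1,h,\dots,h)$, because for $x\in\Gamma$,
$$\langle a-z,x-z\rangle=s+h\sum_i(h-v_i)\le s+c(h-v_m)\le0.$$
Both $\|z\|^2$ and $\|a-z\|^2$ equal $1+\varepsilon^2\le2$.

Each description below has solution set $\Gamma$ and satisfies
$$\operatorname{dist}(x,C)\le\rho(x),\qquad D(P_Cx)\le16\,\frac\varepsilon t\,\rho(x). \tag{3.13}$$
These inequalities imply (3.12). Indeed, for $x\in C$, decreasing $s$ shows that $\operatorname{dist}(x,\Gamma)\le D(x)\le\varepsilon^2$. Thus, for every $x$,
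$$\operatorname{dist}(x,\Gamma)\le\rho(x)+16\min\{\varepsilon^2,\varepsilon\rho(x)/t\}.$$
By concavity, $\omega(t\varepsilon)\ge\varepsilon\varphi(t)\ge20\varepsilon^2$, and hence $\omega(\rho)\ge20\min\{\varepsilon^2,\varepsilon\rho/t\}$. Since also $\omega(\rho)\ge20\rho$, we obtain (3.12).

Let $X_k=\{x:v_i=0\text{ for }i>k\}$. If a closed convex set is mapped into itself by the orthogonal projection onto $X_k$, then its metric projection maps $X_k$ into $X_k$, by uniqueness of nearest points. In particular, $P_CX_k\subset X_k$.

*Case* (a). Take $A=B=0$, $S=P_C$ and $T=P_Q$, where
$$Lx=\tfrac18(s,\,0,\,hr-v_1,\,v_1-v_2,\dots,v_{m-1}-v_m),$$
$$Q=\{g\le0\},\qquad g(s,r,v)=s+c\sum_i|v_i|.$$
Then $\|L\|\le\frac14$ and $\rho(x)=\operatorname{dist}(x,C)+\operatorname{dist}(Lx,Q)$. For $x\in C$ we have $8g(Lx)=s+c(h-v_m)$, so the solution set is $\Gamma$. The function $g$ has Lipschitz constant $\sqrt{1+\varepsilon^2m^2}\le2\varepsilon/t$. Therefore
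$$D(P_Cx)\le16(\varepsilon/t)\operatorname{dist}(LP_Cx,Q)\le16(\varepsilon/t)\rho(x).$$
The operators $L$ and $L^*$ map $X_k$ into $X_{k+1}$, while $P_Q$ preserves $X_k$.

*Case* (b). Define
$$\xi_i(x)=r-1+\frac t\varepsilon\bigl(s+c(h-v_i)\bigr),\qquad1\le i\le m.$$
Let $\sigma,\pi$ correspond to $\xi(x)$ as in Lemma 2.5, and put
$$Wx=\tfrac14\Bigl(\frac t\varepsilon\sigma_m,\ \sigma_m,\ -t\sqrt m\,\pi\Bigr).$$
Since $\sigma_m=\sum_i\pi_i$, the vector $4Wx$ is the image of $\pi$ under the adjoint of the linear part of $\xi$. As $t/\varepsilon\le1$ and $t\sqrt m\le1$, Lemma 2.5 gives
$$\langle Wx-W\bar x,x-\bar x\rangle\ge\tfrac18\bigl(\|\pi-\bar\pi\|^2+(\sigma_m-\bar\sigma_m)^2\bigr)\ge\|Wx-W\bar x\|^2.$$
So $W$ is firmly nonexpansive. On $C$ we have $\sigma_m=(t/\varepsilon)D(x)$. Consequently,
$$C\cap W^{-1}(0)=\Gamma,\qquad D(x)\le4(\varepsilon/t)\|Wx\|\quad(x\in C). \tag{3.14}$$
If $x\in X_k$, then $\xi_{k+1}=\dots=\xi_m$, so $\pi_i=0$ for $i>k+1$. Hence $WX_k\subset X_{k+1}$.

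Take $L=I/4$, and choose the other data according to the specified operator.

| Specified operator | $A$ | $B$ | $S$ | $T$ |
|---|---|---|---|---|
| $A$ | $W$ | $0$ | $P_C$ | $I$ |
| $S$ | $0$ | $N_C$ | $I-W$ | $I$ |
| $T$ | $0$ | $0$ | $P_C$ | $y\mapsto y-\frac14W(4y)$ |

In each row the solution set is $\Gamma$, and $\rho(x)\ge\operatorname{dist}(x,C)+\frac14\|Wx\|$. Thus $\|WP_Cx\|\le4\rho(x)$, and (3.14) gives (3.13).

*Case* (d). Here $m=1$ and $h=c=\varepsilon$. With $\xi_1$ as above, use the same table with
$$Wx=\tfrac14\min\bigl\{\max\{\xi_1(x),0\},\,t\varepsilon\bigr\}\Bigl(\frac t\varepsilon,\,1,\,-t\Bigr).$$
The last vector is $\nabla\xi_1$ and has squared norm at most $3$, so $W$ is firmly nonexpansive. On $C$ we have $\xi_1\le t\varepsilon$. Hence (3.14) and (3.13) hold again.

The last coordinate of $Wx$ has absolute value at most $t^2\varepsilon/4$ for every $x$. We answer all evaluations with this coordinate of $W$ replaced by zero. This is a permitted error, and all the mappings used in the answers then preserve $X_0$.

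*Embedding.* Let $U:X\to\ell^2$ be a linear isometry. Replace each of the mappings $\Psi=L,\ A,\ I-S,\ I-T$ by $U\Psi U^*$. Replace $a$ by $Ua$, and $N_C$ by the normal cone of $\{x:U^*x\in C\}$. The residual and the distance to the solution set at $x$ equal those of the original problem at $U^*x$. The new problem thus belongs to $\mathcal P_\omega$, and its distinguished solution is $Uz$. Every answer at $x$ is determined by $x$ and a vector $U\Psi(U^*x)$, where $\Psi$ is the corresponding mapping on $X$.

We choose $U$ while the method runs. First fix it on $X_0$. Call an evaluation *counted* if it is one of those restricted in (a) or (b); in (d) none is counted. After $k$ counted evaluations, $U$ will have been fixed on $X_k$. Each new column of $U$ is chosen orthogonal to the earlier columns and to all points queried so far, including the current one.

With this rule, the current query $x$ satisfies $U^*x\in X_k$ for the final $U$, and $U^*x$ is already known. An uncounted evaluation preserves $X_k$, so its answer is already determined. For a counted evaluation we fix one new column, and this determines the answer.

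When the method returns $\bar x$, we have $k\le m/2$. Choose the remaining columns orthogonal also to $\bar x$. All answers are consistent with the resulting problem, and
$$\|\bar x-Uz\|\ge h\sqrt{m-k}\ge\varepsilon/\sqrt2.$$
This proves (a), (b) and (d).

*Case* (c). Again $m=1$. Take $A=B=0$, $S=P_C$ and $T=P_Q$ with $Q=\{s\le0\}$. Consider the two operators
$$L_ix=\tfrac18\Bigl(\frac t\varepsilon s+i\,t\varepsilon r-tv_1,\ 0,\ 0\Bigr),\qquad i=0,1,$$
both of norm at most $\frac14$.

For $L_1$ we have $D(x)=8(\varepsilon/t)\operatorname{dist}(L_1x,Q)$ on $C$. So the solution set is $\Gamma$, (3.13) holds, and $z=(0,1,\varepsilon)$. For $L_0$ the solution set is $C$, the bound (3.12) is immediate, and $z=(0,1,0)$.

Embed both problems by the same $U$. Since $\|L_1-L_0\|\le t\varepsilon$, the exact answers for $L_0$ are permitted answers for both problems. The common output is at distance at least $\varepsilon/2$ from one of the two solutions. □

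For $n,N\ge1$ and $\delta,\eta\ge0$, let $\mathcal E_\omega(n,N,\delta,\eta)$ be the infimum of the worst-case errors on $\mathcal P_\omega$, at error levels $(\delta,\eta)$, of methods that use at most $n$ evaluations of each of $L,L^*,f$ and at most $N$ of each of $A,S,T$ and the resolvent.

**Corollary 3.6** *Let $\omega$ be a modulus with $\omega(r)\ge20r$, and let $\tau$ be the smallest $t>0$ such that*
$$t\ge\frac1n,\qquad t\ge\frac1{\sqrt N},\qquad t\varphi_\omega(t)\ge\delta,\qquad t^2\varphi_\omega(t)\ge\eta.$$
*Then, for an absolute constant $M_2$,*
$$\tfrac1{160}\min\{1,\varphi_\omega(\tau)\}\le\mathcal E_\omega(n,N,\delta,\eta)\le M_2\min\{1,\varphi_\omega(\tau)\}.$$
*The upper bound is attained by a method that does not depend on $\omega$. In particular, for $\omega(r)=\kappa(r+r^\theta)$ with $\kappa\ge20$ and $0<\theta\le1$, and for $\delta,\eta\le1$,*
$$\mathcal E_\omega(n,N,\delta,\eta)\asymp n^{-\theta/(2-\theta)}+N^{-\theta/(4-2\theta)}+\delta^{\theta/2}+\eta^{\theta/(4-\theta)},$$
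*with constants depending only on $\kappa$ and $\theta$.*

*Proof* At $\tau$, one of the four inequalities is an equality. The corresponding case of Theorem 3.5 applies with $t=\min\{1,\tau/4\}$. By Lemma 2.3 and $\varphi(1)\ge20$, we have $\varepsilon\ge\min\{1,\varphi(\tau)\}/80$. This gives the lower bound.

For the upper bound take $x_0=0$ and $R=4$. By Lemma 2.2, $4\omega$ is admissible, and $\varphi_{4\omega}\le4\varphi_\omega$. Apply Theorem 3.4 with
$$\bar n=\bigl\lfloor\min\{n/2,\ \sqrt{N/128},\ c_1/\delta\}\bigr\rfloor,$$
where $c_1/0=\infty$, and project the selected iterate onto the ball of radius $2$ about the origin. If $\bar n=0$, return $0$.

The error is always at most $4$, which suffices when $\varphi(\tau)>\min\{\frac12,c_1\}$. Otherwise $\tau\le1/40$, and $l=\lfloor1/(12\tau)\rfloor$ satisfies $1/(24\tau)\le l\le\bar n$. Each term of $g_1(l)+g_2(l)$ is then at most an absolute multiple of $\varphi(\tau)$.

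The last formula follows from $\varphi(t)\asymp t^{\theta/(2-\theta)}$ on $(0,1]$. □

**Corollary 3.7** *Let $\omega$ be a modulus with $\omega(r)\ge20r$. For any prescribed starting point and parameters, and each $n\ge1$, the $n$th iterate of* (1.2) *has worst-case error at least $\frac1{60}\min\{1,\varphi_\omega(n^{-1/2})\}$ on $\mathcal P_\omega$. This holds already for problems with a $1$-ism operator $A$.*

*Proof* That iterate uses $n$ evaluations of $T$. Apply Theorem 3.5(b) with $t=(2n)^{-1/2}$, and use Lemma 2.3. □

## 4 Applications

We specialize the results to variational inequalities and to the classical split feasibility problem.

### 4.1 Application to variational inequality and convex minimization problems

Let $C\subset H_1$ be nonempty, closed and convex, and take $B=N_C$. Then $J^B_\lambda=P_C$, and (1.1) becomes the problem of finding $x^*\in C\cap F(S)$ such that
$$Lx^*\in F(T),\qquad\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{4.1}$$
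Theorem 3.3 gives the following result, in which $A$ need not be inverse strongly monotone.

**Theorem 4.1** *Assume* (H) *with $B=N_C$, and use $J(x,y)=(P_Cx,y)$ in* (3.1). *If $n\delta_n\to0$ and $n^2\eta_n\to0$, then $x_n$ converges strongly to the solution $z=P_\Gamma f(z)$ of* (4.1). *For constant error levels, estimate* (3.9) *holds whenever $n\delta\le c_1$.*

If $A=\nabla g$ for a convex function $g$ with $1$-Lipschitz gradient, the inequality in (4.1) says that $x^*$ minimizes $g$ over $C$. So the theorem also covers convex minimization with split fixed point constraints.

### 4.2 Application to the split feasibility problem

Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. Take $A=0$, $B=N_C$, $S=I$ and $T=P_Q$. Then
$$\Gamma=C\cap L^{-1}(Q),\qquad\rho(x)=\operatorname{dist}(x,C)+\operatorname{dist}(Lx,Q).$$
In this case the inner loop can be replaced by a formula:
$$\begin{cases}
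b=w_n-\Phi_mw_n,\\[2pt]
\tilde w=\bigl(P_Cb',\ \frac m{m+1}(b''-P_Qb'')\bigr),\\[2pt]
w_{n+1}=\tilde w-\Phi_m\tilde w+\Phi_mw_n.
\end{cases}\tag{4.2}$$

**Theorem 4.2** *Assume* (H) *for these data, and perform* (4.2) *exactly, with the starting point and stages of Section 3. Then $x_n=w_n'$ converges strongly to $z=P_\Gamma f(z)$. For every admissible modulus,*
$$\|x_n-z\|\le M\bigl(\varphi_\omega(1/n)+R/n\bigr),$$
*where $M$ depends only on $\alpha$. In particular, if $\operatorname{dist}(x,\Gamma)\le\kappa\rho(x)^\theta$ for $\|x-z\|\le R$, with $0<\theta\le1$, then $\|x_n-z\|=O(n^{-\theta/(2-\theta)})$.*

*Proof* The point
$$u=\Bigl(P_Cb',\ \frac{b''+mP_Qb''}{m+1}\Bigr)$$
satisfies $b-u\in m(G+\mathcal B)u$, and $\tilde w=(u',b''-u'')$. By monotonicity, $\Pi=\langle b-\zeta-u,u-q\rangle\ge0$.

The derivation of (3.7) is valid for any vector in place of $\hat u$. It gives
$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-2\mu\|\tilde w-p\|^2-\tfrac34\|w_n-\tilde w\|^2\le(1-\mu/32)\|w_n-p\|^2.$$
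Now repeat the proof of Theorem 3.3 with $d_n=\|w_n-(z,0)\|$, and apply Lemmas 2.2 and 2.3. □

Each iteration of (4.2) uses one projection onto each set. With $L=I/4$ and constant $f$, it computes the projection onto an intersection of two convex sets, with twice the exponent obtained for Halpern iterations in [9]. The problems in case (a) of Theorem 3.5 involve only two projections and a linear operator, so the exponent in Theorem 4.2 cannot be improved by a deterministic method for split feasibility problems in $\ell^2$.
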